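# Optimal Learning Rates of Least-Square Regression with ℓ¹-Regularizer: the Effect of Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning exponent of ℓ¹-regularized kernel regression, without truncation of the output, under the usual smoothness, approximation and capacity conditions. For general symmetric kernels it is the minimum of two explicit quantities. For positive semi-definite kernels it is the minimum of three, and it is strictly larger whenever the general exponent falls short of the minimax one. A data-driven regularization parameter attains the same rates.

## 1 Introduction

This paper asks how fast kernel regression with an ℓ¹ coefficient penalty converges, and whether positive definiteness of the kernel changes the answer.

Let $X\subset\mathbb R^n$ be compact. Let $\rho$ be a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $\|\cdot\|_{\mathbf x}$ for the seminorm of $\langle f,g\rangle_{\mathbf x}=\frac1m\sum_if(x_i)g(x_i)$. The empirical error is $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$.

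For a continuous symmetric kernel $K$, put $K_u=K(\cdot,u)$, $L_Kg=\int K_ug(u)\,d\rho_X(u)$ and $f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}$. The algorithm is
$$f_{\mathbf z,\lambda}=f_{\hat\alpha},\qquad \hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\lambda|\alpha|_1\}.\tag{1.1}$$
If $K$ is positive semi-definite, we call it a Mercer kernel and denote its reproducing kernel Hilbert space by $(\mathcal H_K,\|\cdot\|_K)$.

Two geometric conditions are customary in the study of (1.1).

**Definition 1.** *$X$ satisfies an interior cone condition if every point of $X$ is the vertex of a cone contained in $X$, with a fixed positive angle and a fixed radius $r_X>0$.*

**Definition 2.** *$\rho_X$ satisfies condition $L_\tau$ if, for some $C_\tau>0$, we have $\rho_X(B(x,r))\ge C_\tau r^\tau$ whenever $x\in X$ and $0<r\le1$.*

Together they force $\tau\ge n$. For the uniform distribution on such a set, $\tau=n$.

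Xiao and Zhou [3] obtained dimension dependent rates for (1.1). Wang, Xiao and Zhou [4] removed this dependence for sufficiently smooth kernels. Our starting point is [1] (see also [2]), where empirical covering numbers and an iteration give $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=O(m^{\epsilon-1/2})$ for $C^\infty$ kernels.

Later work [5, 6] truncates the output and assumes that $f_\rho$ lies in the range of an integral operator. In that setting, Shi, Huang, Feng and Suykens [6] reach exponents arbitrarily close to $\frac{n+2\lfloor s\rfloor}{2n+2\lfloor s\rfloor}$ for $C^s$ kernels with $s\ge2$. Minimax rates for ℓ¹-regularization in the different model of inverse learning appear in [7].

Here is a special case of our results.

**Theorem 1.** *Let $X$ satisfy an interior cone condition, let $\rho_X$ satisfy $L_\tau$ with $\tau=n$, and let $K\in C^s(X\times X)$ with $s>0$. Suppose that $f_\rho=\sum_j\alpha_jK_{u_j}$ with $\{\alpha_j\}\in\ell^1$, or that $f_\rho$ is in the range of $L_K$. Put*
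$$\Theta=\min\Big\{\frac{n+2s}{2n+2s},\frac{2s}n\Big\}\ \text{ in general},\qquad \Theta=\min\Big\{\frac{2n+2s}{3n+2s},\frac{n+2s}{2n+s}\Big\}\ \text{ for Mercer kernels}.$$
*If $\lambda$ is a suitable power of $m$ and $m\ge C\log(6/\delta)$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\big(\log(6/\delta)\big)^{3+6s/n}m^{-\Theta}.$$
*In the worst case, neither exponent can be raised.*

The Mercer exponent exceeds that of [6] for every $n$ and $s$, and it needs no truncation. For general kernels and $s\ge n/3$, we obtain $\frac{n+2s}{2n+2s}$ with no $\epsilon$, no logarithm and no truncation. For general kernels and smaller $s/n$, the bound of [6] can be better under its range condition. Our lower bound shows that it does not extend to the hypotheses considered here.

## 2 Main Result

For $s>0$ let $k=\lceil s\rceil-1$, and let $\Pi_k$ be the space of polynomials on $\mathbb R^n$ of degree at most $k$. By $\|K\|_{C^s}\le\kappa$ we mean that $K$ has an extension to $\mathbb R^{2n}$ whose derivatives of order at most $k$ are bounded by $\kappa$, those of order $k$ being $(s-k)$-Hölder with constant $\kappa$.

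As in [1], let $\mathcal H_0$ consist of the functions $f=\sum_j\alpha_jK_{u_j}$ with $u_j\in X$ and $\{\alpha_j\}\in\ell^1$. The norm $\|f\|$ is the infimum of $\sum_j|\alpha_j|$ over such representations, and $B_1$ is the unit ball. Let $\mathcal N_2(B_1,\epsilon)$ be the supremum, over all finite samples $\mathbf x$, of the $\epsilon$-covering number of $B_1$ for $\|\cdot\|_{\mathbf x}$.

**Assumption A.** *$X$ satisfies an interior cone condition, $\rho_X$ satisfies $L_\tau$, and $\|K\|_{C^s}\le\kappa$. For some $q\in(0,1]$ and $p\in(0,2)$,*
$$\mathcal D(\lambda):=\inf_{f\in\mathcal H_0}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|\}\le c_q\lambda^q\qquad\forall\lambda>0,\tag{2.1}$$
$$\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}\qquad\forall\epsilon>0.\tag{2.2}$$

These are the hypotheses of [1, Theorem 2], except that we do not require $s\ge2$. The letters $C,c$ denote positive constants depending only on $X$, $M$ and the parameters and constants in Assumption A.

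Smoothness alone implies (2.2). The following is proved in the appendix.

**Proposition 1.** *Under the cone condition and $\|K\|_{C^s}\le\kappa$, condition (2.2) holds with $p=\frac{2n}{n+2s}$. For a Mercer kernel it holds with $p=\frac n{n+s}$.*

The first assertion is essentially due to Siegel and Xu [8].

Set $\sigma=s/\tau$, $b=\frac1q-\frac12$ and
$$\Theta_1=\frac1{1+pb},\qquad\Theta_2=\frac\sigma b,\qquad\Theta_3=\frac{1+p\sigma}{1+2pb},\qquad\Theta_4=\frac{\sigma+1/4}b.$$
Our two exponents are
$$\Theta_{\rm gen}=\min\{\Theta_1,\Theta_2\},\qquad\Theta_+=\min\{\Theta_1,\Theta_3,\Theta_4\}.$$
The number $\Theta_3$ is a weighted mean of $\Theta_1$ and $\Theta_2$, and $\Theta_4>\Theta_2$. Hence $\Theta_{\rm gen}=\Theta_+=\Theta_1$ if $\Theta_1\le\Theta_2$, while $\Theta_{\rm gen}<\Theta_+<\Theta_1$ otherwise.

**Theorem 2.** *Let Assumption A hold. Take $\Theta=\Theta_{\rm gen}$, or $\Theta=\Theta_+$ if $K$ is a Mercer kernel. Let*
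$$\vartheta=\Theta/q+\max\{0,b\Theta-\sigma\},\qquad m^{-\vartheta}\le\lambda\le2m^{-\vartheta}.$$
*If $0<\delta<1$, $t=\log(6/\delta)$ and $m\ge Ct$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\,t^{3+6\sigma}\,\ell_m\,m^{-\Theta}.\tag{2.3}$$
*Here $\ell_m=1$, unless $\Theta=\Theta_4$, in which case $\ell_m=(\log m)^{1+2\sigma}$.*

**Remark 1.** The exponent in [1, Theorem 2] is at most $\min\{\frac q{2+p},\frac{q\sigma}{2-q}\}\le\Theta_{\rm gen}/2$. So Theorem 2 at least doubles it for all values of the parameters. For $C^\infty$ kernels, letting $s\to\infty$ and using Proposition 1 gives $m^{\epsilon-1}$ for every $q$ and $\tau$.

None of $s,\tau,p,q$ has to be known. Let $\mathbf z'$ be a second independent sample of size $m$, and put $t'=\log(2(m+1)/\delta)$. Choose $\hat\lambda\in\{2^{-j}:0\le j\le m\}$ to minimize
$$\mathcal E_{\mathbf z'}(f_{\mathbf z,\lambda})+\operatorname{pen}(\lambda),\qquad\operatorname{pen}(\lambda)=3(3M+\|f_{\mathbf z,\lambda}\|_\infty)^2\,t'/m.$$

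**Theorem 3.** *Under Assumption A and for $m\ge Ct$, the function $f_{\mathbf z,\hat\lambda}$ satisfies (2.3) with confidence $1-2\delta$.*

Both exponents are exact. By Proposition 1, the ranges of $p$ in the next theorem lose no generality.

**Theorem 4.** *Let $X=[0,1]^n$, $M=1$, $s>0$, $\tau\ge n$, $0<q\le1$ and $0<p<2$. Let $\mathcal P$ be the set of pairs $(K,\rho)$ satisfying Assumption A, and let $\mathcal P_+$ be the subset with Mercer kernels. The constants $C_\tau,\kappa,c_q,c_p$ can be fixed so that, for all large $m$,*
$$\inf_{\lambda>0}\sup_{\mathcal P}\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge cm^{-\Theta_{\rm gen}}\quad\text{if }p\le\tfrac{2n}{n+2s},$$
$$\inf_{\lambda>0}\sup_{\mathcal P_+}\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge cm^{-\Theta_+}\quad\text{if }p\le\tfrac n{n+s}.$$
*In both cases, every estimator has worst-case expected error at least $cm^{-\Theta_1}$.*

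**Remark 2.** Integrating (2.3), and using $\|f_{\mathbf z,\lambda}\|\le M^2/\lambda$ for $t>m/C$, bounds the expected error by $C\ell_mm^{-\Theta}$. The worst-case order is thus determined up to constants, except when $\Theta_+=\Theta_4$. There we leave open whether $\ell_m$ is needed. The extremal pairs depend on $m$, and in the Mercer case also on $\lambda$.

**Remark 3.** The minimax exponent is $\Theta_1$. Indeed, let $\mathcal G$ be a class bounded by $M$ with $\log\mathcal N_2(\mathcal G,\epsilon)\le a\epsilon^{-p}$ and $a\ge1$. By the concentration inequality of [19] (Lemma 2 in [1]), least squares over $\mathcal G$ has expected error at most $C\{\inf_{g\in\mathcal G}\|g-f_\rho\|_\rho^2+(a/m)^{2/(2+p)}\}$. For the truncations of the $\mathcal H_0$-ball of radius $Cm^{(b-1/2)\Theta_1}$, this is $O(m^{-\Theta_1})$. So, in either class, (1.1) with the best deterministic $\lambda$ is minimax optimal exactly when $\Theta_1\le\Theta_2$.

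We first bound the error on the sample and then compare $\|\cdot\|_\rho$ with $\|\cdot\|_{\mathbf x}$. Positive definiteness improves both steps. In Sections 3–5, Assumption A holds, $t\ge1$, and $m\ge Ct$ with $C$ sufficiently large.

## 3 Estimates for the Hypothesis Error

The hypothesis error, introduced in [20], is the cost of moving the centres of an expansion to the sample points. As in [4], we use local polynomial reproduction [10]. Put $d=\dim\Pi_k$ and $h_0=\min\{1,r_X\}$.

**Lemma 1.** *For $z\in X$ and $0<h\le h_0$ there are Euclidean balls $U_l=U_l(z,h)\subset X\cap B(z,h/6)$, $1\le l\le d$, of radius $ch$, with the following properties. Any points $w_l\in U_l$ are unisolvent for $\Pi_k$. For $u\in X$ with $|u-z|\le2h$, their Lagrange polynomials $a_l$ and the function $e_u=K_u-\sum_la_l(u)K_{w_l}$ satisfy*
$$\sum_l|a_l(u)|\le C,\qquad\|e_u\|_\infty\le Ch^s.$$
*For a Mercer kernel, also $\|e_u\|_K^2\le Ch^s$.*

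*Proof.* Take a model cone with vertex $0$, the given angle, and radius $1/6$. Its interior contains a unisolvent set. By continuity, when these points move in sufficiently small balls they remain unisolvent, and their Lagrange polynomials remain uniformly bounded on $\{|v|\le2\}$. Carry the balls into the cone at $z$ by a map $v\mapsto z+hOv$ with $O$ orthogonal.

Subtracting from $K(x,\cdot)$ its Taylor polynomial at $z$ gives $|e_u(x)|\le Ch^s$. Finally, $\|e_u\|_K^2=e_u(u)-\sum_la_l(u)e_u(w_l)\le C\|e_u\|_\infty$. □

**Lemma 2.** *Let $0<h\le h_0$.*

(a) *If $P\in\Pi_k$, $u,z\in X$ and $|u-z|\le2h$, then $P(u)^2\le Ch^{-\tau}\int_{B(z,h/6)}P^2d\rho_X$.*

(b) *If $f\in\mathcal H_0$, then $\|f\|_\infty^2\le C(1+h^{-\tau}\|f-f_\rho\|_\rho^2+h^{2s}\|f\|^2)$.*

(c) *If $K$ is a Mercer kernel and $f\in\mathcal H_K$, then $\|f\|_\infty^2\le C(h^{-\tau}\|f\|_\rho^2+h^s\|f\|_K^2)$.*

*Proof.* In (b) and (c), fix $u\in X$ and take $z=u$. Let $g$ be $P$, $f-f_\rho$ or $f$, respectively. Since $\rho_X(U_l)\ge ch^\tau$, there are $w_l\in U_l$ with $g(w_l)^2\le Ch^{-\tau}\int_{U_l}g^2d\rho_X$. Interpolate at these points. The interpolation error at $u$ is zero in (a), at most $\|f\|\,\|e_u\|_\infty$ in (b), and at most $\|f\|_K\|e_u\|_K$ in (c). In (b) we also use $|f_\rho|\le M$. □

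We need the matrix Chernoff inequality [13, Theorem 1.1] in the following form. Its use for least squares follows [14].

**Lemma 3.** *Let $F_1,\dots,F_m$ be i.i.d. positive semi-definite quadratic forms on an $N$-dimensional space. Suppose their mean $F$ is positive definite and $F_i\le BF$ almost surely. Then $\frac12F\le\frac1m\sum_iF_i\le\frac32F$ with probability at least $1-2Ne^{-m/(10B)}$.*

To avoid a factor $\log m$, we let the scale vary with the location, an idea used for Sobolev recovery in [9]. We implement it with nested cells in the manner of Christ [11].

Let $h_j=4^{-j}h_0$, and let $T_j$ be a maximal $h_j$-separated subset of $X$. Then $\#T_j\le C4^{jn}$. For a large constant $A$, let $J\ge0$ be the largest integer with $mh_J^\tau\ge At$.

Let $\pi_J(u)$ be the point of $T_J$ nearest to $u$. For $j<J$, let $\pi_j(u)$ be the point of $T_j$ nearest to $\pi_{j+1}(u)$. Ties are broken by a fixed order. The sets $\pi_j^{-1}(z)$, $z\in T_j$, are the *cells* of level $j$. They form nested partitions of $X$, and each cell has at most $C$ children.

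We have $|u-\pi_j(u)|\le\frac43h_j$. If $z\in T_j$, $j<J$ and $|u-z|<h_j/6$, then $|\pi_{j+1}(u)-z|<h_j/2$, so $\pi_j(u)=z$. The same conclusion is clear for $j=J$. Thus
$$X\cap B(z,h_j/6)\subset\pi_j^{-1}(z)\subset B(z,2h_j).$$

Call $Q=\pi_j^{-1}(z)$ *good* if each $U_l(z,h_j)$ contains a sample point and
$$\frac12\int_QP^2d\rho_X\le\frac1m\sum_{x_i\in Q}P(x_i)^2\le\frac32\int_QP^2d\rho_X\qquad\forall P\in\Pi_k.\tag{3.1}$$
By $L_\tau$, Lemma 2(a) and Lemma 3, a cell of level $j$ is bad with probability at most $C\exp(-cmh_j^\tau)$.

Start with the cells of level $0$. Replace a cell of level less than $J$ by its children whenever they are all good, and continue as long as possible. This produces a partition $\mathcal Q$. Put $h_{\mathbf x}(u)=h_j$ if $u$ lies in a cell of $\mathcal Q$ of level $j$.

**Lemma 4.** *Fix a probability measure $\nu$ on $X$. With confidence $1-2e^{-t}$, every cell of $\mathcal Q$ is good and $\int h_{\mathbf x}^{2s}d\nu\le C(t/m)^{2\sigma}$.*

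*Proof.* The first assertion holds if all cells of level $0$ are good. This fails with probability at most $Ce^{-cAt}\le e^{-t}$.

If $h_{\mathbf x}(u)=4^ih_J$ with $i\ge1$, then the cell of level $J-i$ containing $u$ has a bad child. Hence, for large $A$,
$$\mathbb E\int_{\{h_{\mathbf x}>h_J\}}h_{\mathbf x}^{2s}d\nu\le Ch_J^{2s}\sum_{i\ge1}4^{2si}\exp(-cAt4^{(i-1)\tau})\le h_J^{2s}e^{-t}.$$
By Markov's inequality, $\int h_{\mathbf x}^{2s}d\nu\le2h_J^{2s}$ with confidence $1-e^{-t}$. Finally, $h_J\le4(At/m)^{1/\tau}$. □

**Proposition 2.** *Fix $f\in\mathcal H_0$ and $\lambda>0$, and let $\mathcal H(f)=\min_\beta\{\|f_\beta-f\|_{\mathbf x}^2+\lambda|\beta|_1\}$. With confidence $1-2e^{-t}$,*
$$\mathcal H(f)\le C\lambda\|f\|+C\|f\|^2(t/m)^{2\sigma}.\tag{3.2}$$
*For a Mercer kernel, on the same event,*
$$\mathcal H(f)\le C\lambda\|f\|+C\big(\lambda\|f\|^2(t/m)^\sigma\big)^{2/3}.\tag{3.3}$$

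*Proof.* Assume $f\ne0$, and write $f=\sum_j\alpha_jK_{u_j}$ with $\sum_j|\alpha_j|\le2\|f\|$. Apply Lemma 4 with $\nu$ proportional to $\sum_j|\alpha_j|\delta_{u_j}$.

In the cell of $\mathcal Q$ containing $u_j$, the points $w_l$ of Lemma 1 can be taken from the sample. Replacing each $K_{u_j}$ by its interpolant gives $f=f_\beta+r$, with $|\beta|_1\le C\|f\|$ and $r=\sum_j\alpha_je_{u_j}$. By Jensen's inequality,
$$\|r\|_\infty\le C\|f\|\int h_{\mathbf x}^sd\nu\le C\|f\|(t/m)^\sigma.$$
This proves (3.2).

For a Mercer kernel, the same argument gives $\|r\|_K^2\le C\|f\|^2(t/m)^\sigma$. We now apply the stepping stone idea of [12] to the remainder $r$ alone, assuming $r\neq0$. For $\mu>0$, the minimizer of $\|g-r\|_{\mathbf x}^2+\mu\|g\|_K^2$ over $\mathcal H_K$ is $g=f_{\beta'}$, where $\beta_i'=(r-g)(x_i)/(m\mu)$. Comparing with the competitor $r$ gives $\|g-r\|_{\mathbf x}^2\le\mu\|r\|_K^2$. Hence $|\beta'|_1\le\|g-r\|_{\mathbf x}/\mu\le\mu^{-1/2}\|r\|_K$.

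Take $\mu=(\lambda/\|r\|_K)^{2/3}$. Then $\|g-r\|_{\mathbf x}^2+\lambda|\beta'|_1\le2(\lambda\|r\|_K^2)^{2/3}$, and the coefficient vector $\beta+\beta'$ yields (3.3). □

## 4 Error Bounds in an Empirical Form

The noise is treated conditionally on $\mathbf x$, by the peeling method of [15]. We use Dudley's inequality [16, Theorem 8.1.6]. It states that if a process $(Z_g)_{g\in T}$ has increments of sub-Gaussian norm at most $a\operatorname{dist}(g,g')$, then with probability at least $1-2e^{-u}$,
$$\sup_{g,g'}|Z_g-Z_{g'}|\le Ca\Big(\int_0^\infty\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon+\sqrt u\operatorname{diam}T\Big).$$

**Proposition 3.** *With confidence $1-e^{-t}$, for all $\beta\in\mathbb R^m$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\lambda|\hat\alpha|_1\le3\big(\|f_\beta-f_\rho\|_{\mathbf x}^2+\lambda|\beta|_1\big)+C(m\lambda^p)^{-\frac2{2-p}}+\frac{Ct}m.$$

*Proof.* Given $\mathbf x$, the variables $\xi_i=y_i-f_\rho(x_i)$ are independent, centred and bounded by $2M$. So Dudley's inequality applies to $Z_g=\frac1m\sum_i\xi_ig(x_i)$, with the distance $\|\cdot\|_{\mathbf x}$ and $a=Cm^{-1/2}$.

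For $j\ge0$, use it on $\{g\in B_1:\|g\|_{\mathbf x}\le r_j\}$, where $r_j=2^{-j}\kappa$, with $u=t+j+2$. The failure probabilities sum to less than $e^{-t}$. By (2.2) and $r_j\sqrt j\le Cr_j^{1-p/2}$, on the $j$th set we get $|Z_g|\le Cm^{-1/2}(r_j^{1-p/2}+r_j\sqrt t)$. By homogeneity, every $g\in\mathcal H_0$ satisfies
$$|Z_g|\le Cm^{-1/2}\big(\|g\|_{\mathbf x}^{1-p/2}\|g\|^{p/2}+\sqrt t\,\|g\|_{\mathbf x}\big).$$
Apply Young's inequality, with weights $\frac{2-p}4,\frac p2,\frac{2-p}4$ for the first term. This gives
$$2|Z_g|\le\tfrac14\|g\|_{\mathbf x}^2+\tfrac\lambda2\|g\|+C(m\lambda^p)^{-\frac2{2-p}}+Ct/m.$$

Take $g=f_{\mathbf z,\lambda}-f_\beta$. By (1.1),
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\lambda|\hat\alpha|_1\le\|f_\beta-f_\rho\|_{\mathbf x}^2+\lambda|\beta|_1+2Z_g.$$
Insert $\|g\|\le|\hat\alpha|_1+|\beta|_1$ and $\|g\|_{\mathbf x}^2\le2\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+2\|f_\beta-f_\rho\|_{\mathbf x}^2$, and rearrange. □

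For the rest of Sections 4 and 5, $\Theta$ and $\lambda$ are as in Theorem 2. Put
$$\Delta=m^{-\Theta},\qquad R=\Delta^{1/2-b},\qquad\omega=\max\{1,m^{b\Theta-\sigma}\}.$$
Then $m^{-\vartheta}=\Delta^{b+1/2}/\omega$, and $\omega>1$ occurs only for Mercer kernels. We have
$$\Delta\le\lambda R\omega\le2\Delta,\qquad Rm^{-\sigma}\le\omega\sqrt\Delta,\qquad\omega^4\le m,\qquad m\Delta^{1+pb}\ge\omega^p.\tag{4.1}$$
The third inequality follows from $\Theta\le\Theta_4$. The fourth is $\Theta\le\Theta_1$ when $\omega=1$, and $\Theta\le\Theta_3$ when $\omega>1$.

By (2.1) at the parameter $\Delta^{1/q}$, we may fix $f_*\in\mathcal H_0$ with $\|f_*-f_\rho\|_\rho^2\le C\Delta$ and $\|f_*\|\le CR$.

**Proposition 4.** *With confidence $1-4e^{-t}$,*
$$\|f_{\mathbf z,\lambda}-f_*\|_{\mathbf x}^2\le Ct^{1+2\sigma}\Delta,\qquad\|f_{\mathbf z,\lambda}\|+\|f_*\|\le Ct^{1+2\sigma}R\omega.$$

*Proof.* Apply Bernstein's inequality to $(f_*-f_\rho)^2$. With confidence $1-e^{-t}$,
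$$\|f_*-f_\rho\|_{\mathbf x}^2\le2\|f_*-f_\rho\|_\rho^2+2\|f_*-f_\rho\|_\infty^2\,t/m.$$
By Lemma 2(b) with $h^\tau=t/m$, the right side is at most $C(\Delta+t/m+R^2(t/m)^{1+2\sigma})$. By (4.1), this is at most $Ct^{1+2\sigma}\Delta$.

Next, $\mathcal H(f_*)\le Ct^{2\sigma}\Delta$ with confidence $1-2e^{-t}$. If $\omega=1$, this follows from (3.2). If $\omega>1$, it follows from (3.3), because $\lambda R^2m^{-\sigma}\le2\Delta^{3/2}$.

The last inequality in (4.1) gives $(m\lambda^p)^{-2/(2-p)}\le\Delta$. Apply Proposition 3 with the $\beta$ attaining $\mathcal H(f_*)$. We obtain
$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\lambda|\hat\alpha|_1\le Ct^{1+2\sigma}\Delta.$$
Both assertions follow, since $\Delta/\lambda\le R\omega$. □

## 5 Strong Bound by Norm Comparison

The next result takes the place of truncation. For Mercer kernels its remainder is smaller by almost a full factor $m$.

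**Proposition 5.** *With confidence $1-2e^{-t}$, every $f\in\mathcal H_0$ satisfies*
$$\|f\|_\rho^2\le8\|f\|_{\mathbf x}^2+C(t/m)^{2\sigma}\|f\|^2.\tag{5.1}$$
*For a Mercer kernel, with confidence $1-e^{-t}$, every $f\in\mathcal H_0$ satisfies*
$$\|f\|_\rho^2\le C\|f\|_{\mathbf x}^2+C\Big(\frac{t+\log m}m\Big)^{1+2\sigma}\|f\|^2.\tag{5.2}$$

*Proof.* Use Lemma 4 with $\nu=\rho_X$. On a cell $Q\in\mathcal Q$ of level $j$, the function $f$ differs from a Taylor polynomial $P\in\Pi_k$ by at most $e=C\|f\|h_j^s$. Applying (3.1) to $P$ and to the constant $1$ gives
$$\int_Qf^2d\rho_X\le\frac4m\sum_{x_i\in Q}P(x_i)^2+2e^2\rho_X(Q)\le\frac8m\sum_{x_i\in Q}f(x_i)^2+14e^2\rho_X(Q).$$
Summing over $Q$ proves (5.1).

Now let $K$ be a Mercer kernel. Let $V_j$ be the span of the functions $K_w$, where $w$ runs over the centres of the balls $U_l(z,h_j)$, $z\in T_j$. By Lemma 1,
$$\dim V_j\le C4^{jn},\qquad\operatorname{dist}_K(K_u,V_j)^2\le Ch_j^s\quad\forall u\in X.\tag{5.3}$$
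For a large constant $A$, define
$$h^\tau=A(t+\log m)/m,\qquad\mu=h^{s+\tau},\qquad W(f)=\|f\|_\rho^2+\mu\|f\|_K^2.$$
Since $m\ge Ct$, we have $h\le h_0$, and Lemma 2(c) reads
$$\|f\|_\infty^2\le Ch^{-\tau}W(f).\tag{5.4}$$

Take the least $j$ with $h_j^s\le\mu$. As $\mu\ge m^{-1-\sigma}$, we have $\dim V_j\le Cm^C$ with constants independent of $A$. Apply Lemma 3 to the forms $g\mapsto g(x_i)^2+\mu\|g\|_K^2$ on $V_j$, with $B=Ch^{-\tau}$. Outside an event of probability $Cm^Ce^{-cA(t+\log m)}\le e^{-t}$,
$$W(g)\le2\|g\|_{\mathbf x}^2+2\mu\|g\|_K^2\qquad\forall g\in V_j.$$
If $g$ is the orthogonal projection of $f\in\mathcal H_K$ onto $V_j$, then $\|f-g\|_\infty^2\le C\mu\|f\|_K^2$ by (5.3). Therefore
$$W(f)\le C\|f\|_{\mathbf x}^2+C\mu\|f\|_K^2\qquad\forall f\in\mathcal H_K.$$

A series $f=\sum_i\alpha_iK_{u_i}\in\mathcal H_0$ converges in $\mathcal H_K$, and $\|f\|_K^2=\sum_i\alpha_if(u_i)$. Thus $\|f\|_K^2\le\|f\|\,\|f\|_\infty$. Together with (5.4), this gives
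$$W(f)\le C\|f\|_{\mathbf x}^2+Ch^{s+\tau/2}\|f\|\,W(f)^{1/2}.$$
Hence $W(f)\le C\|f\|_{\mathbf x}^2+Ch^{2s+\tau}\|f\|^2$, which implies (5.2). □

*Proof of Theorem 2.* Apply Proposition 5 to $f=f_{\mathbf z,\lambda}-f_*$ and insert Proposition 4. If $\omega=1$, then (5.1) and (4.1) give $\|f\|_\rho^2\le Ct^{2+6\sigma}\Delta$.

For either value of $\omega$, (4.1) gives
$$(R\omega)^2\Big(\frac{t+\log m}m\Big)^{1+2\sigma}\le Ct^{1+2\sigma}\Delta\,\frac{\omega^4}m(\log m)^{1+2\sigma}\le Ct^{1+2\sigma}\ell_m\Delta,\tag{5.5}$$
because $\omega^4/m$ is a negative power of $m$ unless $\Theta=\Theta_4$. So if $\omega>1$, then (5.2) gives $\|f\|_\rho^2\le Ct^{3+6\sigma}\ell_m\Delta$.

Since $\|f_*-f_\rho\|_\rho^2\le C\Delta$, we obtain (2.3). The total failure probability is at most $6e^{-t}=\delta$. □

*Proof of Theorem 3.* Condition on $\mathbf z$. For each grid value put $E_\lambda=\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2$ and $B_\lambda=(3M+\|f_{\mathbf z,\lambda}\|_\infty)^2$. The variable $(y-f_{\mathbf z,\lambda}(x))^2-(y-f_\rho(x))^2$ has mean $E_\lambda$, is bounded by $B_\lambda$, and has second moment at most $B_\lambda E_\lambda$. By Bernstein's inequality and a union bound, with confidence $1-\delta$,
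$$|\mathcal E_{\mathbf z'}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z'}(f_\rho)-E_\lambda|\le\tfrac12E_\lambda+\operatorname{pen}(\lambda)$$
on the whole grid. Consequently $E_{\hat\lambda}\le3E_\lambda+4\operatorname{pen}(\lambda)$ for every grid value.

For $m\ge C$ the grid contains some $\lambda\in[m^{-\vartheta},2m^{-\vartheta}]$. For this $\lambda$, Lemma 2(b) with $h^\tau=t'/m$ gives
$$\operatorname{pen}(\lambda)\le C\big(t'/m+E_\lambda+\|f_{\mathbf z,\lambda}\|^2(t'/m)^{1+2\sigma}\big).$$
On the event in the preceding proof, each term is bounded by the right side of (2.3). Here we use $t'\le C(t+\log m)$, $\Theta<1$, Proposition 4 and (5.5). □

*Proof of Theorem 1.* Condition (2.1) holds with $q=1$. This is clear if $f_\rho\in\mathcal H_0$. If $f_\rho=L_Kg$, then $f_\rho$ is a uniform limit of Riemann sums whose $\mathcal H_0$-norms are at most $\|g\|_\rho$.

Apply Theorems 2 and 4 with $b=1/2$, $\sigma=s/n$, and $p$ from Proposition 1. In the Mercer case $\Theta_3=\frac12+\frac{3s}{2(2n+s)}<\Theta_4$, so $\ell_m=1$. For $q=1$ all examples in Section 6 have $\|f_\rho\|\le1$, so they satisfy the hypotheses of Theorem 1. □

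## 6 Lower Bounds

This section proves Theorem 4. Constants now depend only on $n,s,\tau,p,q$.

Let $\rho_X$ have density proportional to $|x|^{\tau-n}$ on $[0,1]^n$. For $x\in X$ and $r\le1$, the set $X\cap B(x,r)$ has volume at least $cr^n$, and half of it lies outside $B(0,c'r)$ if $c'$ is small. So $L_\tau$ holds.

Fix a smooth function with values in $[0,1]$, supported in $(0,1)^n$ and equal to $1$ on $[\frac14,\frac34]^n$. The *bump* on a cube is its rescaled copy, and the *plateau* is the image of $[\frac14,\frac34]^n$. Write $(f\otimes g)(x,u)=f(x)g(u)$.

Suppose that bumps $\varphi_i$ sit on non-overlapping cubes of side at least $h$, and that $|c_{il}|\le Ch^s$. The derivatives of order $j\le k+1$ of $\sum c_{il}\varphi_i\otimes\varphi_l$ are then $O(h^{s-j})$, so its $C^s$ norm is at most $C$. This observation verifies the smoothness of all kernels below.

We also use the criterion
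$$\|f_\rho\|_\rho^2\le\Delta\ \text{ and }\ \|f_\rho\|\le\Delta^{1/2-b}\quad\Longrightarrow\quad\mathcal D(\lambda)\le\min\{\Delta,\lambda\Delta^{1-1/q}\}\le\lambda^q.\tag{6.1}$$

For a Mercer kernel the function $f_{\mathbf z,\lambda}$ is unique. Indeed, two minimizers agree on the sample by strict convexity, and their difference $f_\beta$ then has $\|f_\beta\|_K^2=\sum_i\beta_if_\beta(x_i)=0$.

**Step 1: the bound $m^{-\Theta_1}$ for every estimator.** Given $\Delta\in[1/m,1]$, let $N$ be the largest power of $2^n$ not exceeding $m\Delta$. Divide $[\frac12,1]^n$ into $N$ equal cubes with bumps $\varphi_i$. Each cube and each plateau has measure comparable to $1/N$. Put
$$K=N^{1-1/p}\sum_{i,l}O_{il}\,\varphi_i\otimes\varphi_l.\tag{6.2}$$
For $\mathcal P_+$, let $O$ be the identity matrix. For $\mathcal P$, let $O$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm N^{-1/2}$. By the restrictions on $p$, all coefficients in (6.2) are at most $N^{-s/n}$ in modulus.

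We check (2.2) using Lemma 5 of the appendix.

- In the Hadamard case, $B_1$ lies in the absolutely convex hull of $N$ functions bounded by $N^{1/2-1/p}$. Then (7.2) with $\theta=p/2$ gives (2.2).
- In the identity case, round the coefficients of the $\varphi_i$ towards zero to multiples of $\epsilon$. This gives a uniform $\epsilon$-net with at most $\binom{2N+J}J$ elements, where $J=\lfloor N^{1-1/p}/\epsilon\rfloor$. Then (7.1) with $\theta=p<1$ gives (2.2).

Now take $\Delta=m^{-\Theta_1}$, so that $N\le\Delta^{-pb}$. For $v\in\{\pm c_0\sqrt\Delta\}^N$ with $c_0\le\frac12$, let $y\in\{\pm1\}$ have conditional mean $f_\rho=\sum_iv_i\varphi_i$. With centres in the plateaus, $f_\rho$ has the coefficient vector $N^{1/p-1}Ov$. Hence $\|f_\rho\|\le N^{1/p}\sqrt\Delta\le\Delta^{1/2-b}$, and (6.1) applies.

Changing one sign of $v$ changes the law of $\mathbf z$ by at most $Cc_0^2m\Delta/N$ in Kullback–Leibler divergence. This is at most $\frac12$ for small $c_0$. By Assouad's lemma [17, Theorem 2.12], any estimator of the signs then makes at least $N/4$ errors in expectation for some $v$. For an estimator $\hat f$ of $f_\rho$, use the signs of $\int\hat f\varphi_i\,d\rho_X$. Each wrong sign contributes at least $c\Delta/N$ to $\|\hat f-f_\rho\|_\rho^2$. So the worst-case error is at least $c\Delta$.

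This proves the last assertion of Theorem 4, and the whole theorem when $\Theta_1\le\Theta_2$. From now on assume $\Theta_2<\Theta_1$.

**Step 2: general kernels.** Let $\psi$ be the bump on $[\frac12,1]^n$. With $h=m^{-1/\tau}$, let $\phi_l$ be the bump on $[(l+1)h,(l+2)h]^n$ for $0\le l\le3$. These four small cubes and their plateaus have measure comparable to $1/m$. So for large $m$, each of the following events has probability at least $c$.

- $E_0$: the small cubes contain no sample point.
- $E_1$: they contain exactly one sample point $x_*$, and it lies in the plateau of $\phi_2$.

For the kernels built from these five bumps, $B_1$ is a uniformly bounded subset of a five-dimensional space. So (2.2) holds for every $p$.

Take $\Delta=m^{-\Theta_2}$ and
$$K=m^{-\sigma}(\phi_0\otimes\psi+\psi\otimes\phi_0),\qquad y=f_\rho(x)=\sqrt\Delta\,\psi(x).$$
A centre in the plateau of $\phi_0$ shows that $\|f_\rho\|\le\sqrt\Delta\,m^\sigma=\Delta^{1/2-b}$, so (6.1) applies. On $E_0$, every $f_\alpha$ is a multiple of $\phi_0$, and its error is at least $\Delta\|\psi\|_\rho^2$. This completes the proof for $\mathcal P$.

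**Step 3: a family of Mercer problems.** Put
$$\Delta=m^{-\Theta_+},\qquad\omega=\Delta^{-b}m^{-\sigma}\in(1,m^{1/4}],\qquad\gamma=m^{-\sigma}\omega^{-2},\qquad\lambda_0=\gamma\sqrt\Delta=\Delta^{b+1/2}/\omega.$$
For $\eta,a\in(0,1]$ define
$$\Phi_0=\eta\psi+\omega\phi_0,\qquad\Phi_1=\eta\psi+\omega^{1/(2b)}\phi_1,\qquad\Psi=\phi_3+\eta\phi_2+8\eta m^{-1/2}\psi.$$
For $\iota\in\{0,1\}$ consider the Mercer problem
$$K=\gamma(\Phi_0\otimes\Phi_0+\Phi_1\otimes\Phi_1)+\iota\,m^{-\sigma}\Psi\otimes\Psi,\qquad y=f_\rho(x)=a\sqrt\Delta\,\Phi_1(x).\tag{6.3}$$
Since $2b\ge1$, the coefficients of $K$ are $O(m^{-\sigma})$. Also $|y|\le1$, because $\sqrt\Delta\,\omega^{1/(2b)}=m^{-\sigma/(2b)}$.

It remains to check (2.1). Let $g=a\sqrt\Delta\,\Phi_0$ and $\Delta'=\Delta/\omega^2$. For $u$ in the plateau of $\phi_0$ or of $\phi_1$, the function $K_u$ equals $\gamma\omega\Phi_0$ or $\gamma\omega^{1/(2b)}\Phi_1$, respectively. Hence
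$$\|g\|\le\Delta^{1/2-b},\qquad\|f_\rho\|\le\Delta^{1/2-b}\omega^{1-1/(2b)}\le(\Delta')^{1/2-b}.$$
Moreover, $\|f_\rho\|_\rho^2\le C\Delta$ and $\|g-f_\rho\|_\rho^2\le C\Delta\omega^2/m\le C\Delta'$. In the infimum defining $\mathcal D(\lambda)$, use $0$ if $\lambda^q\ge\Delta$, use $g$ if $\Delta'\le\lambda^q<\Delta$, and use $f_\rho$ if $\lambda^q<\Delta'$. This gives $\mathcal D(\lambda)\le C\lambda^q$ for all $\lambda$, uniformly in $\eta,a,\iota$.

**Step 4: large $\lambda$.** Fix any constant $c_1\in(0,1]$, and suppose $\lambda\ge c_1\lambda_0$. Use (6.3) with $\iota=0$, $\eta=1$ and $a=c_1/4$. On $E_0$,
$$2|\langle f_\rho,K_{x_l}\rangle_{\mathbf x}|\le4a\gamma\sqrt\Delta\le\lambda\qquad\text{for every }l.$$
So $\alpha=0$ satisfies the optimality conditions of (1.1), and $f_{\mathbf z,\lambda}=0$. The error is at least $c\Delta$.

It remains to treat $\lambda<c_1\lambda_0$ for one sufficiently small $c_1$. We have $\Theta_+=\Theta_3$ or $\Theta_+=\Theta_4$.

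**Step 5: small $\lambda$ when $\Theta_+=\Theta_3$.** Use (6.2) with the identity matrix and the present $\Delta$. Let $y$ be a fair sign independent of $x$, so that $f_\rho=0$. The problem (1.1) splits over the $N$ cubes.

Put $S_i=\frac1m\sum_ly_l\varphi_i(x_l)$. If the plateau of $\varphi_i$ contains a sample point, the coefficient $v_i$ of $\varphi_i$ in $f_{\mathbf z,\lambda}$ satisfies
$$|v_i|=\big(|S_i|-\tfrac12\lambda N^{1/p-1}\big)_+\big/\|\varphi_i\|_{\mathbf x}^2.$$

Since $m/N\to\infty$, Chebyshev's inequality shows that, with probability at least $\frac12$, the plateau contains at least $cm/N$ sample points and the cube at most $Cm/N$. Given such an $\mathbf x$, the Paley–Zygmund inequality gives $|S_i|\ge c_2(mN)^{-1/2}$ with probability at least $3/16$.

Here $m\Delta^{1+pb}=\omega^p$, and therefore
$$\lambda_0=m^{-1/2}(m\Delta)^{1/2-1/p}\le N^{1-1/p}(mN)^{-1/2}.$$
So for $\lambda\le c_2\lambda_0$ we have $v_i^2\ge cN/m$ with probability at least $3/32$. Summing over $i$ gives $\mathbb E\|f_{\mathbf z,\lambda}\|_\rho^2\ge cN/m\ge c\Delta$.

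**Step 6: small $\lambda$ when $\Theta_+=\Theta_4$.** In this case the algorithm selects a centre whose kernel section has a tall spike in an unsampled cube.

Now $\gamma=m^{-\sigma-1/2}$. Let $w_0=\|\psi\|_\rho^2$, and suppose $\lambda\le12w_0\lambda_0$. Define $\eta\in(0,1]$ by $\lambda=12w_0\eta^3\lambda_0$, and use (6.3) with $a=\iota=1$.

Put $w=\|\psi\|_{\mathbf x}^2$. We work on $E_1\cap\{|w-w_0|\le w_0/8\}$, which has probability at least $c$ for large $m$. Let $\chi=\sqrt m\,\phi_2+8\psi$. Then $\|\chi\|_{\mathbf x}^2=1+64w$ and $\langle\psi,\chi\rangle_{\mathbf x}=8w$. As functions on the sample,
$$f_\rho=\eta\sqrt\Delta\,\psi,\qquad K_{x_*}=\gamma\eta^2\chi,\qquad K_{x_l}=\gamma\eta^2\psi(x_l)(2\psi+8m^{-1/2}\chi)\quad(x_l\ne x_*).$$

We claim that
$$f_{\mathbf z,\lambda}=\zeta\sqrt{m\Delta}\,\Psi,\qquad\zeta=\frac{8w-6w_0}{1+64w}\in\Big[\frac{w_0}{65},\frac18\Big].$$
This function is a positive multiple of $K_{x_*}=m^{-\sigma}\eta\Psi$. Its residual on the sample is $r=\eta\sqrt\Delta(\psi-\zeta\chi)$. We have
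$$\langle\psi-\zeta\chi,\chi\rangle_{\mathbf x}=6w_0,\qquad\langle\psi-\zeta\chi,\psi\rangle_{\mathbf x}=w(1-8\zeta)\in[0,\tfrac98w_0].$$
Hence $2\langle r,K_{x_*}\rangle_{\mathbf x}=\lambda$. For $x_l\ne x_*$ and large $m$,
$$2|\langle r,K_{x_l}\rangle_{\mathbf x}|\le2\eta^3\lambda_0w_0\big(\tfrac94+48m^{-1/2}\big)\le\lambda.$$
These are the optimality conditions of (1.1), so the claim holds.

On the plateau of $\phi_3$, we have $f_\rho=0$ and $f_{\mathbf z,\lambda}=\zeta\sqrt{m\Delta}$. That plateau has measure at least $c/m$, so the error is at least $c\Delta$. This completes the proof of Theorem 4. □

## 7 Appendix

We prove Proposition 1 by the multiscale argument of Siegel and Xu [8], adapted to the cone condition, together with a factorization through $\mathcal H_K$. We begin with Maurey's sampling bound (see [8, Section 2]). Write $\operatorname{aco}$ for the absolutely convex hull.

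**Lemma 5.** *Let $0<\theta<1$. For integers $N\ge1$ and $J\ge0$,*
$$\log\binom{2N+J}J\le C_\theta N^{1-\theta}J^\theta.\tag{7.1}$$
*If $S$ consists of $N$ vectors of norm at most $a$ in a Hilbert space, then*
$$\log\mathcal N(\operatorname{aco}S,\epsilon)\le C_\theta N^{1-\theta}(a/\epsilon)^{2\theta}\qquad\forall\epsilon>0.\tag{7.2}$$

*Proof.* For $1\le J\le N$, bound the left side of (7.1) by $J\log(e(1+2N/J))$. For $J>N$, bound it by $2N\log(e(1+J/(2N)))$.

Each point of $\operatorname{aco}S$ is the mean of a random element of $\{0\}\cup\pm S$. An average of $J$ independent copies has mean square error at most $a^2/J$, and there are at most $\binom{2N+J}J$ such averages. For $\epsilon<a$, take $J=\lceil a^2/\epsilon^2\rceil$. For $\epsilon\ge a$, one ball suffices. □

*Proof of Proposition 1.* Let $\nu$ be an empirical measure on $X$. We treat two cases together: $H=L^2(\nu)$ with $\gamma=s$, and, for a Mercer kernel, $H=\mathcal H_K$ with $\gamma=s/2$. In both, Lemma 1 gives $\|e_u\|_H\le Ch^\gamma$.

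For $z\in T_j$ let $I_{j,z}(u)=\sum_la_l(u)K_{w_l}$, where the $w_l$ are the centres of the balls $U_l(z,h_j)$. This is an $H$-valued polynomial in $u$. Given $u\in X$, let $z_j\in T_j$ be nearest to $u$. Then $I_{j,z_j}(u)\to K_u$ in $H$.

Let $w_l'$ and $a_l'$ be the nodes and Lagrange polynomials of $I_{j+1,z_{j+1}}$. Polynomial reproduction gives
$$I_{j+1,z_{j+1}}(u)-I_{j,z_j}(u)=\sum_la_l'(u)\big[K_{w_l'}-I_{j,z_j}(w_l')\big].$$
Since $|w_l'-z_j|\le2h_j$, each bracket has norm at most $Ch_j^\gamma$. As $u$ varies, at most $C4^{jn}$ different brackets occur.

So there are sets $S_j$, each with at most $C4^{jn}$ vectors of norm at most $C4^{-j\gamma}$, such that $\sum_{j\ge0}\operatorname{aco}S_j$ contains every $K_u$. This sum is compact and absolutely convex, so it contains $B_1$.

Fix an integer $i\ge0$. Cover $\operatorname{aco}S_j$ at radius $\epsilon_j=4^{-i(\gamma+n/2)-\eta|j-i|}$, with a small $\eta>0$. By (7.2), the logarithm of the covering number is at most
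$$C_\theta\,4^{in}\,4^{(j-i)(n-\theta(n+2\gamma))+2\theta\eta|j-i|}.$$
Use a fixed $\theta<\frac n{n+2\gamma}$ for $j\le i$, and a fixed $\theta>\frac n{n+2\gamma}$ for $j>i$. For small $\eta$ these bounds sum to at most $C4^{in}$, while $\sum_j\epsilon_j\le C4^{-i(\gamma+n/2)}$. Therefore
$$\log\mathcal N(B_1,\epsilon,\|\cdot\|_H)\le C\epsilon^{-2n/(n+2\gamma)}.\tag{7.3}$$
With $H=L^2(\nu)$, this is the first assertion.

Now let $K$ be a Mercer kernel, and let $s_1\ge s_2\ge\cdots$ be the singular values of the restriction map $\mathcal H_K\to L^2(\nu)$. On $V_j^\perp$, its squared Hilbert–Schmidt norm is $\int\operatorname{dist}_K(K_u,V_j)^2d\nu(u)$. By (5.3), $\sum_{l>C4^{jn}}s_l^2\le C4^{-js}$. Together with $s_1^2\le\kappa$, this gives $s_l\le Cl^{-(n+s)/(2n)}$.

An ellipsoid with semi-axes $O(l^{-a})$ has log covering number $O(\epsilon^{-1/a})$ [18]. So the unit ball of $\mathcal H_K$ has log covering number at most $C\epsilon^{-2n/(n+s)}$ in $L^2(\nu)$.

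Cover $B_1$ by $\mathcal H_K$-balls of radius $\sqrt\epsilon$, using (7.3). Then cover each of them by $L^2(\nu)$-balls of radius $\epsilon$. The logarithm of the total number is at most $C\epsilon^{-n/(n+s)}$, uniformly in $\nu$. □
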